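\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
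\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cf}{C_{*}^{\mathrm{full}}}

\title{Support--Curvature Bounds for Brenier Maps:\\ Subspaces, the Directional Constant, and the Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on $\R^{d}$ with finite second moment and density proportional to $e^{-V}$, where $V$ is finite and $\D^{2}V\preceq Q$ for a positive definite $Q$. Let $\nabla\Phi$ be the Brenier map from $\mu$ to a log-concave measure with compact support $K$. Gw\'o\'zd\'z proved that $\partial_{vv}\Phi\leq C_{1}\sqrt{\langle Qv,v\rangle}\,w_{K}(v)$, where $w_{K}$ is the width. We extend this estimate, with a larger absolute constant, from directions to subspaces: the determinant of $\D^{2}\Phi$ on a subspace is controlled by the mean width of $K$ along it. In particular, the $k$-th largest eigenvalue of $\D^{2}\Phi$ is at most $16\sqrt{\|Q\|_{\mathrm{op}}/k}\,\diam(K)$, which is the optimal order in $k$.

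We also prove that the best dimension-free constant in the directional estimate is strictly smaller than $C_{1}$ and strictly larger than the conjectured value $1/\sqrt{2\pi}$. The two gaps are not quantified. Finally, for $Q=\Lambda\Id$ and targets on a convex body $K$ whose potential has Hessian at least $-\rho\Id$, we show that the worst Lipschitz constant grows with exponential rate exactly $1/4$ in $\rho\diam(K)^{2}$, in every dimension $d\geq3$. The conjectured rate was $1/8$.
\end{abstract}

\section{Introduction}

\subsection{The problem}

Caffarelli's contraction theorem \cite{Caf} bounds the Hessian of a Brenier potential when the target is uniformly log-concave. Kolesnikov \cite[Problem 4.3]{Kol} asked for a dimension-free bound when the target is the uniform measure on a convex body. Gw\'o\'zd\'z \cite{G} answered this question in the following general setting.
\begin{enumerate}[label=(H),leftmargin=3em]
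\item The matrix $Q$ is symmetric positive definite. The probability measure $\mu$ on $\R^{d}$ has finite second moment and density proportional to $e^{-V}$, where $V$ is finite and $\frac12\langle Qx,x\rangle-V(x)$ is convex. The probability measure $\nu$ is log-concave with compact support $K$. The function $\Phi:\R^{d}\to\R$ is convex, and $T:=\nabla\Phi$ pushes $\mu$ to $\nu$.
\end{enumerate}
Her support--curvature theorem \cite[Theorem 1.1]{G} says that (H) implies $\Phi\in C^{1,1}$ and
\begin{equation}\label{eq:G}
\partial_{vv}\Phi\leq C_{1}\sqrt{\langle Qv,v\rangle}\,w_{K}(v)\qquad(v\in\R^{d}),
\end{equation}
where $w_{K}(v)$ is the width of $K$ along $v$ and $C_{1}=0.43375\ldots$.

This estimate treats one direction at a time. When $K$ is a ball and $Q=\Id$, it allows all $d$ eigenvalues of $\D^{2}\Phi$ to be comparable to the diameter. We show that only boundedly many of them can be so large. We also lower the constant in \eqref{eq:G}, and we disprove two of the three equalities conjectured in \cite[Question 6.1]{G}.

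\subsection{Notation}

We write $h_{K}(v):=\sup_{y\in K}\langle y,v\rangle$, so that $w_{K}(v)=h_{K}(v)+h_{K}(-v)$. For a linear subspace $E\subset\R^{d}$ and a standard Gaussian vector $\mathsf g_{E}$ in $E$, the Gaussian mean width of $K$ along $E$ is
\[
\bar w_{K}(E):=\E\,h_{K}(\mathsf g_{E})=\tfrac12\E\,w_{K}(\mathsf g_{E}).
\]
The restriction of a symmetric matrix $A$ to $E$, as a quadratic form, is $A|_{E}$. The standard Gaussian measure on $\R^{d}$ is $\gamma_{d}$, and $\varphi$ is the density of $\gamma_{1}$. For $\rho\geq0$, a probability measure on a convex body is \emph{$\rho$-semi-log-concave} if its density is proportional to $e^{-W}$, with $W+\frac\rho2|\cdot|^{2}$ finite and convex in the interior of the body.

\subsection{Main results}

\begin{theorem}[Support--curvature theorem on subspaces]\label{thm:sub}
Assume \textup{(H)}. For almost every $x\in\R^{d}$, every $1\leq k\leq d$, and every $k$-dimensional subspace $E$,
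\begin{equation}\label{eq:sub}
\det\bigl(\D^{2}\Phi(x)|_{E}\bigr)^{1/k}\leq32\,\sqrt{\frac{\tr(Q|_{E})}{k}}\;\frac{\bar w_{K}(E)}{k}.
\end{equation}
\end{theorem}

For a unit vector $v$, we have $\bar w_{K}(\R v)=w_{K}(v)/\sqrt{2\pi}$. The case $k=1$ is therefore \eqref{eq:G} with a larger constant. The other cases control the rest of the spectrum.

\begin{corollary}[Decay of the eigenvalues]\label{cor:eig}
Assume \textup{(H)}, set $\Lambda:=\|Q\|_{\mathrm{op}}$, and let $\lambda_{1}\geq\dots\geq\lambda_{d}$ be the eigenvalues of $\D^{2}\Phi$. Almost everywhere, for all $k$,
\[
\lambda_{k}\leq\sqrt\Lambda\,\min\Bigl\{\frac{16\diam(K)}{\sqrt k},\ \frac{32\,\bar w_{K}(\R^{d})}{k}\Bigr\},
\qquad\Delta\Phi\leq32\sqrt{\Lambda d}\,\diam(K).
\]
\end{corollary}

These bounds are attained up to absolute factors (Remark \ref{rem:cube}). For comparison, \eqref{eq:G} gives no decay in $k$ for a ball, and it bounds the Laplacian by a multiple of $d$.

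Our next result concerns the constant for a single direction.

\begin{theorem}[The directional constant]\label{thm:const}
There is an absolute constant $\eta_{0}>0$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In every dimension, \textup{(H)} implies \eqref{eq:G} with $C_{1}-\eta_{0}$ in place of $C_{1}$.
\item For every $d\geq3$, there are data satisfying \textup{(H)}, with $Q=\Lambda\Id$ and $K$ a box, for which $\Phi$ is smooth and
\[
\sup\partial_{11}\Phi\geq\Bigl(\frac1{\sqrt{2\pi}}+\eta_{0}\Bigr)\sqrt\Lambda\,\diam(K).
\]
\end{enumerate}
\end{theorem}

The construction behind (ii) also applies to semi-log-concave targets. Let $\mathcal C_{d}(r)$ be the supremum of $\Lip(T)/(\sqrt\Lambda\diam(K))$ over all Brenier maps $T$ on $\R^{d}$ whose source is as in (H) with $Q=\Lambda\Id$, and whose target is $\rho$-semi-log-concave on a convex body $K$ with $\rho\diam(K)^{2}\leq r$. By \cite[Theorem 1.3]{G},
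\begin{equation}\label{eq:upper}
\mathcal C_{d}(r)\leq e^{3/4}r^{1/4}e^{r/4}\qquad(r\geq1).
\end{equation}

\begin{theorem}[The exact exponential rate]\label{thm:rate}
For every $d\geq3$, we have $\lim_{r\to\infty}r^{-1}\log\mathcal C_{d}(r)=1/4$.
\end{theorem}

\subsection{Constants}

Following \cite[Section 1.4]{G}, let $\Cf$ be the best constant in \eqref{eq:G} over all dimensions and all data in (H), and let $C_{*}^{G}$ be the best constant for the standard Gaussian source. Let $c_{\mathrm{sl}}^{*}$ be the infimum of those $c$ for which $e^{-cr}\sup_{d}\mathcal C_{d}(r)$ grows at most polynomially. It was known that $1/\sqrt{2\pi}\leq\Cf\leq C_{1}$ and $1/8\leq c_{\mathrm{sl}}^{*}\leq1/4$. Gw\'o\'zd\'z conjectured that $C_{*}^{G}=\Cf=1/\sqrt{2\pi}$ and $c_{\mathrm{sl}}^{*}=1/8$, which are the values in dimension one. Theorems \ref{thm:const} and \ref{thm:rate} give instead
\[
\frac1{\sqrt{2\pi}}<\Cf<C_{1},\qquad c_{\mathrm{sl}}^{*}=\frac14.
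\]
We do not compute $\eta_{0}$, and our proofs would give a very small value. We also do not determine $C_{*}^{G}$.

\subsection{Related works}

\paragraph{Compact targets.}
The closest work is \cite{G}, and we use several of its results, stated in Proposition \ref{prop:G} and Lemma \ref{lem:approx}. That paper also finds the sharp diameter bound for isotropic Gaussian sources, and the rate $1/8$ for log-concave sources. Our examples show that neither result extends to all sources in (H) when $d\geq3$. The sequel \cite{G2} treats Lipschitz perturbations of the potentials in Caffarelli's theorem. Diameter bounds for the heat flow map were obtained earlier by Mikulincer and Shenfeld \cite{MS}.

\paragraph{Beyond the largest eigenvalue.}
De Philippis and Shenfeld \cite{DPS} bound the Laplacian of the potential for uniformly log-concave targets. Gozlan and Sylvestre \cite{GS} sharpen their result, and Bidoia \cite{Bid} extends it to convex, monotone, homogeneous functions of the Hessian. These Hessian bounds need curvature of the target, so they do not apply to uniform measures. Increments of $\Phi$ averaged over directions, which we also use, appear in \cite{DPS,Bid}. Klartag and Kolesnikov \cite{KK} control the fluctuations of the eigenvalues for maps between log-concave measures, but not their size.

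\paragraph{Borrowed ideas.}
Adding a first-order corrector to a logarithm of second derivatives is the device of Pogorelov's estimate (see \cite{Gut}). Maximum principles for three collinear points go back to Korevaar \cite{Kor}, and our three-point function is a determinant of Karlin--McGregor type \cite{KMc}. The examples use the boundary behaviour of Guillemin's toric potentials \cite{Gui} and an inequality version of parabolic optimal transport \cite{Kit}. Time is turned into a space variable, in the spirit of elliptic regularisation \cite{Ilm}. We also use Fattorini's spectral argument for approximate controllability \cite{Fat}, and barriers modelled on Rosenau's solutions of the logarithmic diffusion equation \cite{Ros}.

\subsection{Proof strategy}

For Theorem \ref{thm:sub}, we add to $\log\det(\Id+\D^{2}\Phi|_{E}/t)$ a Gaussian average of the increments of $\Phi$ along $E$. At a maximum, the Hessian is controlled by its own Gaussian average, which integration by parts bounds by the mean width. For Theorem \ref{thm:const}(i), we show that a three-point difference of $\Phi$ obeys a comparison principle with harmonic functions of the two gaps between the points. The profile estimate of \cite{G} then improves itself at small scales.

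The lower bounds are built from the Legendre transform of $\Phi$. One transverse variable plays the role of time, so that slices of a single Brenier potential follow a one-dimensional parabolic flow. A second transverse variable lets us run a family of such flows and take a smoothed maximum of the results. This maximum can combine the left half of one solution with the right half of another. One such step beats the constant $1/\sqrt{2\pi}$, and many steps double the exponential rate.

\subsection{Organisation}

Sections \ref{sec:max} and \ref{sec:approx} prove the upper bounds. Section \ref{sec:flows} reduces the construction of examples to one dimension, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:open} lists what remains open.

\section{Maximum principle estimates for regular data}\label{sec:max}

\subsection{The regular setting}

We call the data in (H) \emph{regular} if $V$ is smooth, $K$ is a convex body, $\nu$ has density proportional to $e^{-W}$ on $K$ with $W$ convex on $K$ and smooth near $K$, and $A:=\D^{2}\Phi$ is bounded. All data in this section are regular. Set
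\[
\cL f:=\tr(A^{-1}\D^{2}f)-\langle\nabla W(T),\nabla f\rangle,\qquad
G_{m}(x):=\Phi(x+m)-\Phi(x)-\langle m,T(x)\rangle,
\]
\[
R_{m}(x):=A(x)^{-1/2}A(x+m)A(x)^{-1/2},\qquad\cH(R):=\tr R-d-\log\det R.
\]
Let $\mathcal Q(r)\geq1$ solve $\mathcal Q+2\log\mathcal Q-1/\mathcal Q=r^{2}/2$, so that $\mathcal Q(r)=1+r^{2}/8+O(r^{4})$, and put
\[
\cS(s):=s\exp\Bigl(-\int_{0}^{s}\Bigl(1-\frac1{\mathcal Q(r)}\Bigr)\frac{\dd r}r\Bigr)=s-\frac{s^{3}}{16}+O(s^{5}).
\]
The function $\cS$ is increasing, and $C_{1}$ is defined as $1/\cS(\infty)$.

\begin{proposition}[Gw\'o\'zd\'z]\label{prop:G}
For regular data, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Phi$ is smooth, $A\succ0$, and $\log\det A+V-W(T)$ is constant. After a translation of the target, $\Phi(x)\to\infty$ as $|x|\to\infty$, and $\cL\Phi$ is bounded above.
\item $\cL G_{m}\geq\cH(R_{m})-\frac12\langle Qm,m\rangle$, and $\cH(R_{m})\geq0$.
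\item If $\langle Qv,v\rangle=1$, then $G_{sv}\leq C_{1}w_{K}(v)\int_{0}^{|s|}\cS$ for all $s\in\R$.
\end{enumerate}
\end{proposition}

Parts (i) and (ii) are in \cite[Section 2.1, Lemmas 2.2 and 2.3]{G}. For (iii), change variables so that $Q=\Id$, and apply \cite[Proposition 2.7]{G} to the penalties from the proof of \cite[Proposition 2.8]{G}. For $a>C_{1}$, these have derivative at most $a\,w_{K}(v)\cS$ on an interval $[0,s_{2}]$ with $a\cS(s_{2})\geq1$, and $s_{2}\to\infty$ as $a\downarrow C_{1}$. Translating the target changes neither $A$ nor any width, so we assume the normalisation in (i).

\subsection{The determinant estimate}

\begin{lemma}[A regularised determinant]\label{lem:F}
Let $\dim E=k$, $t>0$, and $F:=\log\det(\Id+A|_{E}/t)$. Then
\[
\cL F\geq-\frac{\tr(Q|_{E})}t,\qquad\cH(R_{m}(x))\geq F(x)-F(x+m)-k.
\]
\end{lemma}

\begin{proof}
Let $N$ be $(A|_{E}+t\Id)^{-1}$, extended by zero on $E^{\perp}$. The formula $\langle A^{-1}z,z\rangle=\sup_{v}(2\langle z,v\rangle-\langle Av,v\rangle)$ shows that $N\preceq A^{-1}$. Write $A_{i}:=\partial_{i}A$. Differentiating the Monge--Amp\`ere equation twice, we get
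\[
\cL\Phi_{ij}=-V_{ij}+(A\,\D^{2}W(T)A)_{ij}+\tr(A^{-1}A_{i}A^{-1}A_{j}).
\]
The chain rule gives $\cL F=\sum N_{ij}\cL\Phi_{ij}-\sum(A^{-1})_{ij}\tr(NA_{i}NA_{j})$. By symmetry of the third derivatives, the last sum equals $\sum N_{ij}\tr(A^{-1}A_{i}NA_{j})$. Hence
\[
\cL F\geq-\tr(NQ)+\sum N_{ij}\tr\bigl(A^{-1}A_{i}(A^{-1}-N)A_{j}\bigr)\geq-\tr(NQ)\geq-\frac{\tr(Q|_{E})}t.
\]

Now let $r_{1}\leq\dots\leq r_{d}$ be the eigenvalues of $R_{m}(x)$. For $v\neq0$,
\[
\frac{\langle A(x+m)v,v\rangle+t|v|^{2}}{\langle A(x)v,v\rangle+t|v|^{2}}\geq\min\Bigl\{\frac{\langle A(x+m)v,v\rangle}{\langle A(x)v,v\rangle},1\Bigr\}.
\]
By the Courant--Fischer formula, the $i$-th smallest eigenvalue of $A(x+m)|_{E}+t\Id$ relative to $A(x)|_{E}+t\Id$ is at least $\min\{r_{i},1\}$. Therefore
\[
F(x)-F(x+m)\leq\sum_{i\leq k}\max\{-\log r_{i},0\}\leq\sum_{i\leq k}(r_{i}-\log r_{i})\leq\cH(R_{m}(x))+k.\qedhere
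\]
\end{proof}

\begin{proposition}[Determinant estimate]\label{prop:det}
For regular data, \eqref{eq:sub} holds at every point.
\end{proposition}

\begin{proof}
Set $q:=\tr(Q|_{E})/k$, $t:=2\sqrt q\,\bar w_{K}(E)/k$, and $\xi:=\mathsf g_{E}/(2\sqrt q)$. Consider
\[
\Gamma(x):=\E\,\Phi(x+\xi)-\Phi(x)=\E\,G_{\xi}(x).
\]
Since $T$ takes values in $K$, we have $0\leq\Gamma\leq\E\,h_{K}(\xi)=kt/(4q)$. Gaussian integration by parts gives
\[
\E\tr A(x+\xi)|_{E}=2\sqrt q\;\E\langle\mathsf g_{E},T(x+\xi)\rangle\leq kt,
\]
so $\E F(x+\xi)\leq k\log2$ by concavity of the logarithm. As $T$ and $A$ are bounded, we may differentiate $\E\,\Phi(x+\xi)$ twice under the expectation. Proposition \ref{prop:G}(ii) and Lemma \ref{lem:F} yield
\[
\cL\Gamma\geq\E\,\cH(R_{\xi})-\frac k8\geq F-k\Bigl(\log2+\frac98\Bigr).
\]
The bounded function $Z:=F+(2q/t)\Gamma$ thus satisfies $F\leq Z\leq F+k/2$ and
\[
\frac t{2q}\cL Z\geq F-k\Bigl(\log2+\frac{13}8\Bigr)\geq Z-k\Bigl(\log2+\frac{17}8\Bigr).
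\]
At a maximum point of $Z-\eps\Phi$, we have $\cL Z\leq\eps\sup\cL\Phi$. Letting $\eps\downarrow0$, we obtain $\sup Z\leq k(\log2+17/8)$, so $e^{F/k}\leq2e^{17/8}<17$. Minkowski's determinant inequality gives $\det(A|_{E})^{1/k}\leq16t$, which is \eqref{eq:sub}.
\end{proof}

\subsection{The three-point estimate}

Fix $v$ with $\langle Qv,v\rangle=1$, and set $L:=C_{1}w_{K}(v)$, so that $\Phi_{vv}\leq L$. For $\alpha,\beta\geq0$, define
\[
U(x,\alpha,\beta):=\frac2L\bigl[\beta\Phi(x-\alpha v)+\alpha\Phi(x+\beta v)-(\alpha+\beta)\Phi(x)\bigr],\qquad\Pi:=\alpha\beta(\alpha+\beta).
\]
The quotient $U/\Pi$ is a weighted average of $\Phi_{vv}/L$ between $x-\alpha v$ and $x+\beta v$, so $0\leq U\leq\Pi$. We identify the quadrant with the planar sector $0\leq\theta\leq\pi/3$ through
\[
\varrho\cos\theta=\beta+\frac\alpha2,\qquad\varrho\sin\theta=\frac{\sqrt3}2\alpha.
\]
In these coordinates, $\Pi=\frac2{3\sqrt3}\varrho^{3}\sin3\theta$ and $\partial_{\alpha\alpha}-\partial_{\alpha\beta}+\partial_{\beta\beta}=\frac34\Delta$, where $\Delta$ is the planar Laplacian. Put
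\[
Y:=U-\Pi\Bigl(1-\frac{\varrho^{2}}{36}\Bigr).
\]

\begin{lemma}[Harmonic comparison]\label{lem:harm}
Let $O$ be a bounded open subset of the open sector, and let $h$ be continuous on $\overline O$ and harmonic in $O$. If $Y\leq h$ on $\R^{d}\times\partial O$, then $Y\leq h$ on $\R^{d}\times O$.
\end{lemma}

\begin{proof}
Consider the operator
\[
\cM:=L\cL+3\partial_{v}(\partial_{\alpha}-\partial_{\beta})+3(\partial_{\alpha\alpha}-\partial_{\alpha\beta}+\partial_{\beta\beta}),
\]
where $\cL$ and $\partial_{v}$ act on $x$. By the Cauchy--Schwarz inequality, $L\langle A^{-1}\zeta,\zeta\rangle\geq\langle v,\zeta\rangle^{2}$. The principal symbol of $\cM$ at $(\zeta,a,b)$ is therefore at least
\[
\bigl(\langle v,\zeta\rangle+\tfrac32(a-b)\bigr)^{2}+\tfrac34(a+b)^{2}\geq0.
\]
Writing $f(s):=2\Phi(x+sv)/L$, we compute
\[
(\partial_{\alpha\alpha}-\partial_{\alpha\beta}+\partial_{\beta\beta})U=\beta f''(-\alpha)+\alpha f''(\beta)+f'(-\alpha)-f'(\beta)=-\partial_{v}(\partial_{\alpha}-\partial_{\beta})U.
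\]
Since $LU=2(\beta G_{-\alpha v}+\alpha G_{\beta v})$, Proposition \ref{prop:G}(ii) gives $\cM U=L\cL U\geq-\Pi$. On functions independent of $x$, we have $\cM=\frac94\Delta$. From $\Delta\Pi=0$ and $\Delta(\varrho^{2}\Pi)=16\Pi$, we conclude that $\cM Y\geq0$.

For $\delta>0$ and sufficiently small $\eps>0$, it follows that $\cM(Y-h+\delta\varrho^{2}-\eps\Phi)>0$. The function in brackets attains its maximum over $\R^{d}\times\overline O$, and it cannot do so in $\R^{d}\times O$. Let $\eps\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{proposition}[Improvement of $C_{1}$]\label{prop:three}
There is an absolute constant $c>0$ such that $\Phi_{vv}\leq(1-c)L$ for all regular data.
\end{proposition}

\begin{proof}
All constants in this proof are absolute and positive. With $f$ as above, Proposition \ref{prop:G}(iii) gives
\begin{align*}
\frac U\Pi=\frac1\alpha\int_{-\alpha}^{0}\frac{f(\beta)-f(s)-(\beta-s)f'(s)}{(\beta-s)^{2}}\dd s
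&\leq1-\frac1{32}\Bigl(\Bigl(\beta+\frac\alpha2\Bigr)^{2}+\frac{\alpha^{2}}{12}\Bigr)+C\varrho^{4}\\
&=1-\frac{\varrho^{2}}{32}\Bigl(1-\frac89\sin^{2}\theta\Bigr)+C\varrho^{4}
\end{align*}
for $\varrho\leq1$. Hence
\[
Y\leq\Pi\varrho^{2}\Bigl(\frac{8\sin^{2}\theta-1}{288}+C\varrho^{2}\Bigr).
\]
Replacing $v$ by $-v$ gives the same bound with $\pi/3-\theta$ in place of $\theta$. Put $\vartheta:=\theta-\pi/6$. Since $8\sin^{2}(\pi/10)=3-\sqrt5<1$, there are $c_{1},\varrho_{1}$ such that
\begin{equation}\label{eq:edge}
Y\leq-c_{1}\Pi\varrho^{2}\qquad\text{if }|\vartheta|\geq\pi/15\text{ and }\varrho\leq\varrho_{1}.
\end{equation}

On the middle part $O:=\{|\vartheta|<\pi/15,\ 0<\varrho<\varrho_{1}\}$, we have $\cos5\vartheta\geq1/2$ and $\cos6\vartheta\geq\cos(2\pi/5)>0$. Consider the harmonic function $-c_{2}\varrho^{5}\cos5\vartheta+C'\varrho^{6}\cos6\vartheta$. For small $c_{2}$, it dominates $Y$ on the straight sides of $O$, by \eqref{eq:edge}. For large $C'$, it also dominates $Y\leq\Pi\varrho^{2}/36$ on the arc. Lemma \ref{lem:harm} gives $Y\leq-c_{2}\varrho^{5}/2+C'\varrho^{6}$ in $O$.

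Together with \eqref{eq:edge}, this yields $\varrho_{2}$ and $c$ such that $Y\leq-c\Pi$ on the whole arc $\varrho=\varrho_{2}$. Both sides vanish on the two edges of the sector, and $\Pi$ is harmonic. By Lemma \ref{lem:harm} again, $Y\leq-c\Pi$ for $\varrho\leq\varrho_{2}$. Divide by $\Pi$ and let $\varrho\downarrow0$.
\end{proof}

\section{Approximation and proofs of the upper bounds}\label{sec:approx}

\begin{lemma}[Approximation by regular data \cite{G}]\label{lem:approx}
Under \textup{(H)}, $\Phi$ is a locally uniform limit of potentials $\Phi_{n}$ of regular data with the same $Q$, whose target supports lie within distance $1/n$ of $K$.
\end{lemma}

\begin{proof}
One smooths the source, thickens a degenerate target, shrinks its support and mollifies $W$, and adds $\delta|y|^{2}/2$ to $W$. These steps are carried out in \cite[Lemma 3.7, proof of Proposition 3.6, Lemma 3.5, proof of Proposition 3.4]{G}, and they produce regular data. At each step, the normalised potentials converge locally uniformly by \cite[Lemma 3.2]{G}. Take a diagonal sequence.
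\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}(i)]
Apply Proposition \ref{prop:three} to $\Phi_{n}$, use homogeneity in $v$, and pass to the limit in the sense of distributions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Fix $E$ and $x$, and let $b$ be the right-hand side of \eqref{eq:sub}. By Proposition \ref{prop:det}, the Monge--Amp\`ere measure of the restriction of $\Phi_{n}$ to $x+E$ has density at most $(b+o(1))^{k}$. Monge--Amp\`ere measures converge weakly when convex functions converge locally uniformly \cite[Section 1.2]{Gut}. Hence the measure of the restriction of $\Phi$ has density at most $b^{k}$. Since $\Phi\in C^{1,1}$, this density is the determinant of the Hessian of the restriction. By Fubini's theorem, \eqref{eq:sub} holds almost everywhere for this $E$. Both sides are continuous in $E$, so a countable dense family of subspaces gives a common null set.
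\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
Let $E$ be spanned by eigenvectors for $\lambda_{1},\dots,\lambda_{k}$. We have $\bar w_{K}(E)\leq\frac12\sqrt k\diam(K)$, and $\bar w_{K}(E)\leq\bar w_{K}(\R^{d})$ by Jensen's inequality. This bounds $\lambda_{k}$. Summing over $k$ bounds $\Delta\Phi$.
\end{proof}

\section{From one-dimensional flows to Brenier maps}\label{sec:flows}

The notation of Section \ref{sec:max} is no longer in force. We fix $R>0$, $\Lambda\geq1$, and $\rho\geq0$.

\subsection{States and flows}

Let $K_{n}:=[-R,R]\times[-1,1]^{n-1}$, with coordinates $y$, and write $p:=y_{1}$. Set
\[
\psi_{r}(s):=(r+s)\log(r+s)+(r-s)\log(r-s),\qquad\psi:=\psi_{1}.
\]
A \emph{state} on $K_{n}$ is a function
\[
\Psi=\psi_{R}(p)+\sum_{j\geq2}\psi(y_{j})+v,\qquad v\in C^{\infty}(K_{n}),
\]
with $\D^{2}\Psi\succeq c\,\Id$ in the interior for some $c>0$. Convergence and smooth dependence on parameters always refer to $v$, on the closed box. States on $K_{1}$ are denoted by $u$. We write $\Psi\prec\tilde\Psi$ if $\D^{2}(\tilde\Psi-\Psi)\succ0$ on the closed box.

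The gradient of a state is a diffeomorphism from the interior of $K_{n}$ onto $\R^{n}$, and we use $x=\nabla\Psi(y)$ as a second system of coordinates. For $F\in C^{\infty}(K_{n})$, define
\[
\cE(\Psi,F):=\partial_{x_{1}}^{2}\bigl(\log\det\D^{2}\Psi+F\bigr).
\]
The reason for this definition is the change of variables formula. If $V(\nabla\Psi)=\log\det\D^{2}\Psi+W$, then the gradient of the Legendre transform $\Psi^{*}$ pushes $e^{-V}\dd x$ to $e^{-W}\dd y$, and $V_{11}=\cE(\Psi,W)$.

Let us check the behaviour at the boundary. Let $r_{j}$ be the half-length of the $j$-th side, $a_{j}:=(r_{j}^{2}-y_{j}^{2})/(2r_{j})$, and $a:=\operatorname{diag}(a_{j})$. Then $\D^{2}\Psi=a^{-1}+\D^{2}v$. Together with strong convexity, this gives $\D^{2}\Psi\succeq c'a^{-1}$ for some $c'>0$. Thus $J:=\Id+a\D^{2}v$ has positive determinant on the closed box, and
\begin{equation}\label{eq:fields}
\partial_{x_{i}}=\sum_{j}(J^{-1})_{ij}\,a_{j}\partial_{y_{j}},\qquad\log\det\D^{2}\Psi=\log\det J-\sum_{j}\log a_{j}.
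\end{equation}
Consequently, all $x$-derivatives of $\log\det\D^{2}\Psi+F$ of positive order are smooth on $K_{n}$ and depend continuously on $(\Psi,F)$. In particular, this holds for $\cE(\Psi,F)$.

We call $\xi\in C^{\infty}(K_{n})$ an \emph{admissible velocity} at $\Psi$ if there is $W\in C^{\infty}(K_{n})$ such that
\begin{equation}\label{eq:adm}
W+\frac\rho2p^{2}\text{ is convex},\qquad\cE(\Psi,W-\xi)<\Lambda\quad\text{on }K_{n}.
\end{equation}
A state is \emph{stationary} if $0$ is admissible. A \emph{flow} is a smooth path of states, on a compact time interval, whose velocity is always admissible.

\begin{lemma}[Admissible velocities]\label{lem:adm}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set of admissible pairs $(\Psi,\xi)$ is open. It is convex in $\xi$, and stable under adding a smooth convex function to $\xi$. For a smooth compact family of admissible pairs, $W$ can be chosen smoothly in the parameters, with $\D^{2}(W+\rho p^{2}/2)\succ0$.
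\item For every compact family of pairs $(\Psi,\xi)$, there is $N$ such that $\xi+\chi$ is admissible at $\Psi$ whenever $\chi$ is smooth and $\D^{2}\chi\succeq N\Id$. In particular, if $\Psi\prec\tilde\Psi$, there is a flow from $\Psi$ to $\tilde\Psi$.
\item For every $N\geq0$, the state $u^{N}:=\psi_{R}+Np^{2}/2$ is stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Adding $\eps|y|^{2}$ to $W$ makes the first condition in \eqref{eq:adm} strict. The assertions follow because $\cE$ is continuous and is affine in $F$. For the last one, use a partition of unity in the parameters.

(ii) Let $V_{0}(x):=\sum_{j}2\log\cosh(x_{j}/2)$. With $v_{j}:=\partial_{y_{j}}v$, we have
\[
4(r_{j}^{2}-y_{j}^{2})\cosh^{2}(x_{j}/2)=\bigl(e^{v_{j}/2}(r_{j}+y_{j})+e^{-v_{j}/2}(r_{j}-y_{j})\bigr)^{2}.
\]
By \eqref{eq:fields}, $F:=V_{0}(\nabla\Psi)-\log\det\D^{2}\Psi$ is smooth on $K_{n}$, and $\cE(\Psi,F)\leq1/2$. Take $W:=F+\xi+\chi$. For the last assertion, traverse the segment from $\Psi$ to $\tilde\Psi$ quickly.

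(iii) Put $b:=1/(u^{N})''=a_{1}/(1+Na_{1})$. Since $-a_{1}a_{1}''\leq1/2$ and $|a_{1}'|\leq1$,
\[
\cE(u^{N},0)=-bb''=\frac{-a_{1}a_{1}''}{(1+Na_{1})^{3}}+\frac{2Na_{1}(a_{1}')^{2}}{(1+Na_{1})^{4}}<1.\qedhere
\]
\end{proof}

\subsection{Adding a variable}

\begin{lemma}[Adiabatic limit]\label{lem:adiabatic}
Let $(\Psi_{\sigma})_{|\sigma|\leq1}$ be a smooth family of states on $K_{n}$ which is locally constant near $\sigma=\pm1$. Let $F\in C^{\infty}(K_{n+1})$ and $\kappa\in\{0,1\}$. For large $M$, the function $\Psi^{M}(y,\sigma):=\Psi_{\sigma}(y)+\psi(\sigma)+M\sigma^{2}/2$ is a state on $K_{n+1}$, and
\[
\cE\bigl(\Psi^{M},F+\kappa M\sigma^{2}/2\bigr)=\cE\bigl(\Psi_{\sigma},F(\cdot,\sigma)-\kappa\sigma\partial_{\sigma}\Psi_{\sigma}\bigr)+O(1/M).
\]
The error is uniform on $K_{n+1}$. It is also uniform over smooth compact families of such data which are locally constant on a common neighbourhood of $\sigma=\pm1$.
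\end{lemma}

\begin{proof}
Write $\dot\Psi:=\partial_{\sigma}\Psi_{\sigma}$. This function is smooth on $K_{n+1}$, so $\Psi^{M}$ is strongly convex for large $M$. Near $\sigma=\pm1$, the variables separate and the identity holds with no error. We therefore work on a compact subinterval of $|\sigma|<1$.

Let $X$ be the field $\partial_{x_{1}}$ of $\Psi_{\sigma}$, and let $S:=\partial_{\sigma}-\sum_{i}(\partial_{y_{i}}\dot\Psi)\partial_{x_{i}}$ be the derivative in $\sigma$ at fixed $x=\nabla\Psi_{\sigma}$. Put $m:=M+\psi''+S\dot\Psi$. Then $\det\D^{2}\Psi^{M}=m\det\D^{2}\Psi_{\sigma}$. The field $\partial_{x_{1}}$ of $\Psi^{M}$ is
\[
X^{M}=X-m^{-1}(X\dot\Psi)S,
\]
as one checks by applying it to the components of $\nabla\Psi^{M}$. By \eqref{eq:fields}, the fields $X$ and $S$ are smooth up to $\partial K_{n}$, and they send $\log\det\D^{2}\Psi_{\sigma}$ to functions with the same property. Hence
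\[
X^{M}\bigl(\log\det\D^{2}\Psi^{M}+F+\kappa M\sigma^{2}/2\bigr)=X\bigl(\log\det\D^{2}\Psi_{\sigma}+F-\kappa\sigma\dot\Psi\bigr)+O(1/M)
\]
in $C^{1}$. Apply $X^{M}$ once more.
\end{proof}

A state on $K_{2}$ is \emph{reachable} if finitely many consecutive flows lead to it from a stationary state. A state $u$ on $K_{1}$ is \emph{attainable} if $\Psi(\cdot,0)\prec u$ for some reachable $\Psi$. Every stationary $u$ is attainable, because $u-\eps p^{2}+\psi(y_{2})$ is stationary for small $\eps>0$.

\begin{proposition}[Realisation]\label{prop:real}
Let $u$ be attainable, $d\geq3$, and $\eps>0$. There are a source on $\R^{d}$ as in \textup{(H)} with $Q=\Lambda\Id$, and a $\rho$-semi-log-concave target on a box of diameter at most $2R+\eps$, whose Brenier potential is smooth and satisfies $\sup\Phi_{11}\geq1/u''(0)$.
\end{proposition}

\begin{proof}
Choose a reachable $\Psi$ with $\Psi_{pp}(0,0)<u''(0)$. For large $N$, we have $\Psi\prec u^{N}(p)+\psi(y_{2})+Ny_{2}^{2}/2$, and the latter state is stationary. So $\Psi$ lies on a continuous, piecewise smooth path $(\Psi_{t})_{t\in\R}$ which is constant on two half-lines and has admissible one-sided velocities.

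Mollify this path in $t$ at a small scale. Near a corner, the new velocity is close to the segment between the two old ones. By Lemma \ref{lem:adm}(i), all new velocities are admissible. Moreover, some state on the new path still has $\Psi_{pp}(0,0)<u''(0)$. Shift time so that the path is constant for $t\geq-1$.

Now substitute $t=\log|\sigma|$. This gives a smooth family on $|\sigma|\leq1$, locally constant near $0$ and $\pm1$, with $\sigma\partial_{\sigma}=\partial_{t}$. Choose functions $W_{\sigma}$ for these velocities by Lemma \ref{lem:adm}(i), and set $W:=W_{\sigma}+M\sigma^{2}/2$. For large $M$, the function $W+\rho p^{2}/2$ is convex on $K_{3}$. Lemma \ref{lem:adiabatic} with $\kappa=1$ gives $\cE(\Psi^{M},W)<\Lambda$.

Define $V$ by $V(\nabla\Psi^{M})=\log\det\D^{2}\Psi^{M}+W$. Then $\Phi:=(\Psi^{M})^{*}$ is the Brenier potential between the normalisations of $e^{-V}$ and $e^{-W}$. The source has finite second moment, since $\nabla\Psi^{M}$ has only logarithmic singularities. By \eqref{eq:fields}, $\D^{2}V$ is bounded, and $\sup V_{11}<\Lambda$. Also $\Phi_{11}=((\D^{2}\Psi^{M})^{-1})_{11}\geq1/\Psi^{M}_{pp}$, which exceeds $1/u''(0)$ at some point.

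Finally, compose $\Phi$ and $V$ with $x\mapsto(x_{1},\delta x_{2},\delta x_{3})$. The support becomes $[-R,R]\times[-\delta,\delta]^{2}$, the function $W+\rho p^{2}/2$ remains convex, and $\D^{2}V\preceq\Lambda\Id$ for small $\delta$. For $d>3$, take the product with the map from $\gamma_{d-3}$ to the uniform measure on $[-\delta,\delta]^{d-3}$.
\end{proof}

\subsection{Taking maxima}

For $h=|\cdot|$, the function $\bar u+h(g)$ below would be the maximum of $\bar u+g$ and $\bar u-g$.

\begin{proposition}[Merging]\label{prop:merge}
Let $u$ be attainable. For $z\in[-1,1]$, let $(u_{t}^{z})_{0\leq t\leq\tau}$ be a flow on $K_{1}$, smooth in $(z,t)$, with $u_{0}^{z}-u$ convex. Let $\bar u$ be a state and let $g\in C^{\infty}(K_{1})$, with
\[
u_{\tau}^{z}\prec\bar u+zg\qquad(|z|\leq1).
\]
Let $h:\R\to\R$ be smooth, even, and convex, with $|h'|\leq1$. Then $\bar u+h(g)+\eps p^{2}$ is attainable for every $\eps>0$.
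\end{proposition}

The case $g=h=0$ shows that, if a single flow $(u_{t})$ has $u_{0}-u$ convex, then $u_{\tau}+\eps p^{2}$ is attainable.

\begin{proof}
Write $(p,\sigma)$ for the coordinates on $K_{2}$. Take a reachable $\Psi$ and $\eta\in(0,1/4)$ such that $\Psi(\cdot,\sigma)\prec u$ for $|\sigma|\leq3\eta$. Choose a smooth function $z(\sigma)$ with values in $[-1,1]$ which is close to $\sigma/\eta$ on $[-\eta,\eta]$. By strictness, we may arrange that, for some $1<\lambda_{1}<\lambda_{2}<2$,
\begin{equation}\label{eq:linear}
u_{\tau}^{z(\sigma)}\prec\bar u+\frac\sigma\eta g\qquad(|\sigma|\leq\lambda_{2}\eta).
\end{equation}

\emph{Running the flows side by side.}
Take $N$ so large that $\Psi(\cdot,\sigma)\prec u^{N}$ and $u_{t}^{z}\prec u^{N}$ for all $\sigma,z,t$. Let $\vartheta(\sigma)$ be smooth, equal to $\tau$ for $|\sigma|\leq2\eta$ and to $-1$ for $|\sigma|\geq3\eta$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. For $0<\delta<1$, set
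\[
U_{\sigma,t}:=(1-\zeta)u_{t}^{z(\sigma)}+\zeta u^{N},\qquad\zeta:=\chi\bigl((t-\vartheta(\sigma))/\delta\bigr).
\]
The velocity is $(1-\zeta)\partial_{t}u_{t}^{z}+(\partial_{t}\zeta)(u^{N}-u_{t}^{z})$, and the second term is convex. By Lemma \ref{lem:adm}(i) and (iii), the velocity is admissible when $\zeta$ lies in a neighbourhood of $\{0,1\}$ which does not depend on $\delta$. Elsewhere $\partial_{t}\zeta\geq c/\delta$, and Lemma \ref{lem:adm}(ii) applies for small $\delta$. So $t\mapsto U_{\sigma,t}$ is a flow for every $\sigma$. It equals $u^{N}$ for $|\sigma|\geq3\eta$, and $\Psi(\cdot,\sigma)\prec U_{\sigma,0}$ for all $\sigma$.

Choose corresponding functions $W_{\sigma,t}$ by Lemma \ref{lem:adm}(i). After adding a large multiple of $\sigma^{2}$, we may assume that $W_{\sigma,t}+\rho p^{2}/2$ is convex in $(p,\sigma)$. By Lemma \ref{lem:adiabatic} with $\kappa=0$, the path $U_{t}^{M}:=U_{\sigma,t}+\psi(\sigma)+M\sigma^{2}/2$ is a flow on $K_{2}$ for large $M$. For large $M$, we also have $\Psi\prec U_{0}^{M}$. Hence $U_{\tau}^{M}$ is reachable.

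\emph{A normal form.}
By \eqref{eq:linear} and a partition of unity, there is a smooth family of states $\tilde U_{\sigma}$ with $U_{\sigma,\tau}\prec\tilde U_{\sigma}$ for all $\sigma$, and $\tilde U_{\sigma}=\bar u+\sigma g/\eta$ on the strip $|\sigma|\leq\lambda_{2}\eta$. Let $\hat\psi$ be $\psi$ multiplied by a smooth cutoff which vanishes for $|\sigma|\leq2\eta$ and equals $1$ near $\pm1$. For large $L$, the function
\[
\Psi_{0}:=\tilde U_{\sigma}+\hat\psi(\sigma)+\frac{L\sigma^{2}}{2\eta^{2}}+\frac{g^{2}}{2L}
\]
satisfies $U_{\tau}^{M}\prec\Psi_{0}$, so it is a reachable state. On the strip,
\[
\Psi_{0}=\bar u+h_{0}(\omega),\qquad\omega:=g(p)+\frac{L\sigma}\eta,\qquad h_{0}(\omega):=\frac{\omega^{2}}{2L}.
\]
We also require $\|g\|_{\infty}<(\lambda_{2}-\lambda_{1})L$, so that $|\omega|>\lambda_{1}L$ at the edges of the strip.

\emph{Changing $h_{0}$.}
Since $|h'|\leq1$, there is a smooth even convex $h_{1}$ with $h_{1}'=h'$ on $[-L,L]$ and $h_{1}=h_{0}$ outside $[-\lambda_{1}L,\lambda_{1}L]$. Indeed, one interpolates from $h'$ to $h_{0}'\geq1$ on $[L,\lambda_{1}L]$ with an increasing cutoff. Fix $s_{1}<1$. For $0\leq s\leq s_{1}$, put $h_{s}:=(1-s)h_{0}+sh_{1}$, and let $\Psi_{s}$ equal $\bar u+h_{s}(\omega)$ on the strip and $\Psi_{0}$ elsewhere. On the part of the strip where $|\omega|\leq\lambda_{1}L$, we have $|h_{s}'(\omega)|\leq\lambda_{1}$ and
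\[
\D^{2}\Psi_{s}=\bigl(\bar u''+h_{s}'(\omega)g''\bigr)e_{1}\otimes e_{1}+h_{s}''(\omega)\nabla\omega\otimes\nabla\omega.
\]
Both coefficients have positive lower bounds, by \eqref{eq:linear} and $s_{1}<1$. Since $\nabla\omega$ is bounded and $\partial_{\sigma}\omega=L/\eta$, each $\Psi_{s}$ is a state.

On the strip, $x_{2}=\partial_{\sigma}\Psi_{s}=(L/\eta)h_{s}'(\omega)$ determines $\omega$. Therefore
\[
\partial_{s}\Psi_{s}=P_{s}(\partial_{\sigma}\Psi_{s})
\]
for a smooth family of functions $P_{s}$ supported in $|x_{2}|\leq\lambda_{1}L/\eta$. This identity also holds outside the strip, where both sides vanish because $x_{2}$ increases with $\sigma$.

Set $\tilde\Psi_{s}:=\Psi_{s}+\eps'e^{N's}|y|^{2}/2$. Then $\partial_{s}\tilde\Psi_{s}=P_{s}(\partial_{\sigma}\tilde\Psi_{s})+\chi_{s}$, where
\[
\chi_{s}=\eps'N'e^{N's}|y|^{2}/2+\bigl[P_{s}(\partial_{\sigma}\Psi_{s})-P_{s}(\partial_{\sigma}\Psi_{s}+\eps'e^{N's}\sigma)\bigr].
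\]
If $\eps'e^{N'}\leq1$, the bracket vanishes on a fixed neighbourhood of $\sigma=\pm1$. Its Hessian then has norm at most $C\eps'e^{N's}$, with $C$ independent of $\eps'$ and $N'$. Taking $N'>C$, we get $\D^{2}\chi_{s}\succ0$. The term $P_{s}(\partial_{\sigma}\tilde\Psi_{s})$ does not affect $\cE(\tilde\Psi_{s},\cdot)$, because $\partial_{x_{1}}$ annihilates functions of $x_{2}$. By Lemma \ref{lem:adm}(ii), the path $\tilde\Psi_{s}$ is a flow when traversed quickly.

Since $\Psi_{0}\prec\tilde\Psi_{0}$, the state $\tilde\Psi_{s_{1}}$ is reachable. As $\eps'\downarrow0$ and then $s_{1}\uparrow1$, its slice at $\sigma=0$ converges to $\bar u+h(g)$ plus a constant. This proves the proposition.
\end{proof}

\section{Lower bounds in dimension three}\label{sec:lower}

\subsection{Exceeding the Gaussian coefficient}

Let $p_{0}(x):=\int_{0}^{x}\varphi$ be the map from $\gamma_{1}$ to the uniform measure on $[-1/2,1/2]$. We perturb it by tilting the target in a time-dependent way. The linearised equation is $f_{t}=\cA f+\theta(t)p_{0}$, where $\cA f:=f_{xx}/\varphi$ and $\theta$ is the tilt. We call a smooth function $f$ on $\R\times[0,\tau]$ an \emph{$\eps$-solution} if $f_{x}$ has compact support and
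\[
|\partial_{xx}(f_{t}-\cA f-\theta p_{0})|\leq\eps.
\]

\begin{lemma}[The linearised problem]\label{lem:lin}
There are $\delta,\tau>0$ and $\theta\in C_{c}^{\infty}(0,1)$ with the following property. For every $\eps>0$, there are an $\eps$-solution $f_{1}$ on $[0,1]$ with tilt $\theta$, and an $\eps$-solution $f_{2}$ on $[0,\tau]$ with tilt $0$, such that, for $g:=f_{1}(\cdot,1)$,
\[
f_{1}(\cdot,0)=0,\qquad|g|\leq\tfrac13,\qquad f_{2}(\cdot,0)=-g^{2},\qquad\cA f_{2}(0,\tau)\geq\delta.
\]
\end{lemma}

\begin{proof}
\emph{The spectrum.}
Realise $-\cA$ as the self-adjoint operator in $L^{2}(\gamma_{1})$ with the form $\int(f')^{2}\dd x$ on its maximal domain. The resolvent is compact, because $|f(x)-f(x')|\leq|x-x'|^{1/2}\|f'\|_{L^{2}(\dd x)}$. The domain consists of the functions with $f''/\varphi\in L^{2}(\gamma_{1})$ and $f'(\pm\infty)=0$. For these, the Cauchy--Schwarz inequality gives
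\begin{equation}\label{eq:decay}
|f'(x)|\leq e^{-x^{2}/4}\|\cA f\|_{L^{2}(\gamma_{1})}.
\end{equation}
So $\dom\cA$ embeds continuously in the bounded continuous functions. It contains $p_{0}$.

If $\cA\phi=-\lambda\phi$, then $\phi(x)=\phi(\infty)-\lambda\int_{x}^{\infty}(y-x)\phi(y)\dd\gamma_{1}(y)$. If $\phi(\infty)=0$, this forces $\phi$ to vanish for large $x$, hence everywhere. Thus the eigenvalues are simple, and each eigenfunction is even or odd. For an odd eigenfunction, integration by parts gives
\[
\lambda^{2}\langle p_{0},\phi\rangle=\lambda\langle x,\phi\rangle=2\phi(\infty)\neq0.
\]

\emph{The choice of the tilt.}
For $\theta\in C_{c}^{\infty}(0,1)$, the function $f(t):=\int_{0}^{\infty}\theta(t-s)e^{s\cA}p_{0}\dd s$ solves the linearised equation with $f(0)=0$. It is smooth in $t$ with values in $\dom\cA$. The final values $f(1)$ form a dense subspace of the odd functions in $L^{2}(\gamma_{1})$. Indeed, if an odd $k$ is orthogonal to all of them, then the expansion $\sum e^{-\lambda s}\langle k,\phi\rangle\langle p_{0},\phi\rangle$ over normalised eigenfunctions vanishes on $(0,1)$. By analyticity it vanishes for all $s>0$, so all its coefficients vanish, and $k=0$.

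Let $\phi_{*}$ be the normalised nonconstant even eigenfunction with the least eigenvalue $\lambda_{*}$. Since $\phi_{*}'(0)=0$, we may assume that $\phi_{*}(0)>0$. The form $g\mapsto\langle\phi_{*},g^{2}\rangle$ is continuous on $L^{2}(\gamma_{1})$, and it is positive on nonzero odd functions supported near $0$. We can therefore choose $\theta$ so that $g_{0}:=f(1)$ satisfies $\langle\phi_{*},g_{0}^{2}\rangle>0$ and, after scaling, $|g_{0}|\leq1/4$. As $\tau\to\infty$,
\[
-(\cA e^{\tau\cA}g_{0}^{2})(0)=e^{-\lambda_{*}\tau}\bigl(\lambda_{*}\phi_{*}(0)\langle\phi_{*},g_{0}^{2}\rangle+o(1)\bigr).
\]
Fix $\tau$ for which this number is positive, and call it $2\delta$.

\emph{Truncation.}
Let $f$ be any exact solution which is smooth on a compact time interval with values in $\dom\cA$, and for which $f_{x}(\cdot,0)$ has compact support. The equation shows that $f$ is smooth in $(x,t)$. The functions $k:=\cA f=f_{t}-\theta p_{0}$ and $k_{t}$ are bounded. By \eqref{eq:decay}, $k_{x}$ tends to $0$ as $|x|\to\infty$, uniformly in $t$, and so does $k_{xx}=\varphi k_{t}-\theta\varphi'$.

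Let $\chi_{n}(x):=\chi(x/n)$, where $\chi\geq0$ is smooth, compactly supported, and equal to $1$ near $0$. Put $k_{n}:=\chi_{n}\cdot(k-c_{n}(t))$, with $c_{n}$ chosen so that $\int k_{n}\dd\gamma_{1}=0$. Then $c_{n}\to0$ in $C^{1}$. Define $f^{n}$ by $f^{n}_{x}=\int_{-\infty}^{x}k_{n}\dd\gamma_{1}$ and $f^{n}(0,t)=f(0,t)$. The functions $f^{n}$, $f^{n}_{xx}$, $f^{n}_{txx}$, and $(\cA f^{n})_{xx}$ converge uniformly to their counterparts for $f$. For large $n$, therefore, $f^{n}$ is an $\eps$-solution with the same initial value as $f$.

Truncating the solution constructed above gives $f_{1}$, with $g$ as close to $g_{0}$ as we wish in the uniform norm. The function $g^{2}$ is smooth with compactly supported derivative, so it lies in the domain of every power of $\cA$. Truncating $-e^{t\cA}g^{2}$ gives $f_{2}$. The last inequality holds because $k\mapsto(\cA e^{\tau\cA}k)(0)$ is continuous on $L^{2}(\gamma_{1})$.
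\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}(ii)]
Take $\rho=0$, and apply Lemma \ref{lem:lin} with $\eps:=\delta/2$. For large $X$, choose a smooth even $V_{X}$ such that $\varphi_{X}:=e^{-V_{X}}$ equals $\varphi$ on $[-X,X]$, and
\[
V_{X}''\leq1,\qquad V_{X}'\geq1\text{ on }[X,\infty),\qquad V_{X}'=1\text{ on }[X+1,\infty).
\]
Let $R:=\int_{0}^{\infty}\varphi_{X}$, which tends to $1/2$ as $X\to\infty$. Define $u_{X}$ by $u_{X}'(p)=x$ for $p=\int_{0}^{x}\varphi_{X}$. Near $\pm R$, we have $u_{X}''=1/(R-|p|)$. So $u_{X}$ is a state, and $\cE(u_{X},0)=V_{X}''\leq1$.

Let $f$ be $f_{1}$ or $f_{2}$, viewed as a function of $(p,t)$, and let $\theta$ be its tilt. For small $|\zeta|$, consider $u_{t}:=u_{X}-\zeta f$ and $W:=-\zeta\theta p$. Where $f_{x}\neq0$, we have $\varphi f_{pp}=\cA f+xf_{p}$ and $u_{t}'=x-\zeta f_{p}$. Hence
\[
\log u_{t}''+W-\partial_{t}u_{t}=V_{X}(u_{t}')+\zeta(f_{t}-\cA f-\theta p)+O(\zeta^{2}).
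\]
The remainder is supported in a fixed compact $x$-interval, does not depend on $X$, and is $O(\zeta^{2})$ in $C^{2}$. For $|x|\geq X$, the second $x$-derivative of the bracket is $-\theta\varphi_{X}'$, and $|\varphi_{X}'|\leq(X+1)\varphi(X)$. For all large $X$, it follows that
\[
\cE(u_{t},W-\partial_{t}u_{t})\leq1+\eps|\zeta|+C\zeta^{2},
\]
with $C$ independent of $X$. Fix a small $\zeta>0$, and set $\Lambda:=1+2\eps\zeta$. Then $u_{X}$ is stationary, and the paths $u_{X}-z\zeta f_{1}$, for $|z|\leq1$, and $u_{X}-\zeta f_{2}$ are flows.

Apply Proposition \ref{prop:merge} to the first family, with $\bar u:=u_{X}+\eps'p^{2}$, with $-\zeta g$ in place of $g$, and with $h(\omega)=\omega^{2}/\zeta$ for $|\omega|\leq\zeta/3$. It shows that $u_{X}+\zeta g^{2}+2\eps'p^{2}$ is attainable. For small $\eps'>0$, the path $u_{X}-\zeta f_{2}+2\eps'p^{2}$ is still a flow, and it starts from this state. So $u:=u_{X}-\zeta f_{2}(\cdot,\tau)+3\eps'p^{2}$ is attainable, and
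\[
u''(0)\leq\sqrt{2\pi}\,(1-\delta\zeta)+6\eps'.
\]
Use Proposition \ref{prop:real}, and let $\eps'\downarrow0$ and then $X\to\infty$. The supremum of $\sup\Phi_{11}/(\sqrt\Lambda\diam(K))$ over the resulting examples is at least
\[
\frac1{\sqrt{2\pi}\,(1-\delta\zeta)\sqrt{1+\delta\zeta}}>\frac1{\sqrt{2\pi}}.\qedhere
\]
\end{proof}

\subsection{The exponential rate}

We now take $\rho=\Lambda=1$ and $R$ large. Fix a function $\omega_{0}\geq0$ which is smooth on $(-R,R)$, vanishes for $|p|\leq R-1/4$, and equals $1/(R-|p|)$ near $\pm R$. For $0<\ell\leq R-1$, a \emph{barrier} is a smooth positive function $\bar w$ on $(-\ell,\ell)\times[0,\tau]$ which tends to $\infty$ as $|p|\uparrow\ell$, uniformly in $t$, and satisfies
\begin{equation}\label{eq:barrier}
\bar w_{t}>(\log\bar w)_{pp}-1.
\end{equation}
We extend it by $+\infty$ for $|p|\geq\ell$.

\begin{lemma}[Flows from barriers]\label{lem:barrier}
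Let $\bar w$ be a barrier, let $0\leq c\leq1/2$, and let $u$ be a state with $u''<\bar w(\cdot,0)$. There are flows $(u_{t}^{z})_{0\leq t\leq\tau}$ for $|z|\leq1$, smooth in $(z,t)$, such that $u\prec u_{0}^{z}$ and $(u_{\tau}^{z})''(p)\leq\bar w(p-cz,\tau)$.
\end{lemma}

\begin{proof}
Let $b(p)$ be smooth in $(p,z)$, equal to $cz/\tau$ for $|p|\leq R-1/2$, and equal to $\pm1$ for $\pm p\geq R-1/4$. Set $n(t):=Ne^{Ct}$, with $C:=1+\max|b'|$. Let $\chi_{\delta}$ be smooth, even, convex, and equal to $|\cdot|$ outside $[-\delta,\delta]$. Define a smooth minimum by
\[
\log\mathfrak m(w_{1},w_{2}):=\tfrac12\bigl(\log w_{1}+\log w_{2}-\chi_{\delta}(\log w_{1}-\log w_{2})\bigr),\qquad\mathfrak m(\infty,w_{2}):=w_{2}.
\]
It is nondecreasing in both variables and lies between $e^{-\delta}\min\{w_{1},w_{2}\}$ and $\min\{w_{1},w_{2}\}$. Put
\[
w:=\mathfrak m\bigl(\bar w(p-czt/\tau,t),n(t)\bigr)+\omega_{0}.
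\]
Let $u_{t}^{z}$ be the state with second derivative $w$ which vanishes to first order at $0$. For large $N$, and then small $\delta$, it satisfies both endpoint conditions. We claim that also
\begin{equation}\label{eq:local}
w_{t}+(bw)_{p}-(\log w)_{pp}+1>0.
\end{equation}

For $|p|\leq R-1/2$, this reads $w(\partial_{t}+b\partial_{p})\log w>(\log w)_{pp}-1$, and both arguments $w_{1},w_{2}$ of $\mathfrak m$ satisfy it. On the compact set where they are comparable, the first derivatives of $\log w$ are convex combinations of those of $\log w_{1}$ and $\log w_{2}$, and $(\log w)_{pp}$ is at most the same combination. Moreover, $w/w_{i}=1+O(\delta)$ whenever $w_{i}$ has positive weight. So \eqref{eq:local} holds there for small $\delta$.

For $R-1/2\leq|p|\leq R-1/4$, we have $w=n$, and the choice of $C$ suffices. Near $\pm R$, the function
\[
bw-(\log w)_{p}=\pm\Bigl(n+\frac n{1+n(R-|p|)}\Bigr)
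\]
is increasing and smooth up to the endpoint. In the remaining region, $w_{t}\geq N$ and the other terms are bounded uniformly in $N$. This proves \eqref{eq:local}.

Define $W$ by $W_{p}=\partial_{t}(u_{t}^{z})'+bw-(\log w)_{p}$. It is smooth on $K_{1}$, and $W+p^{2}/2$ is convex by \eqref{eq:local}. Since $\partial_{x}=w^{-1}\partial_{p}$, we get $\cE(u_{t}^{z},W-\partial_{t}u_{t}^{z})=b'/w$. This is at most $C/N<1$, because $w\geq N$ wherever $b'\neq0$.
\end{proof}

Write $s=s_{\ell}(p):=(\ell^{2}-p^{2})/2$ and $H(s):=2\cosh s-2$. The next barrier produces exponential decay away from $\pm\ell$. It is essential that this costs only an absolute factor.

\begin{lemma}[An explicit barrier]\label{lem:explicit}
There is an absolute constant $C_{0}$ such that, for $\ell\geq2$ and $A>0$, some barrier satisfies $\bar w(\cdot,0)\geq A/s^{2}$ and $\bar w(\cdot,\tau)<C_{0}A/H(s)$ on $(-\ell,\ell)$.
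\end{lemma}

\begin{proof}
Take $\bar w=\alpha(t)/k$, where $\alpha:=2A+18\ell^{2}t$, $k:=s^{2}+\beta H(s)$, and $\beta:=e^{-\lambda(t)}$. Let $\lambda$ solve
\[
\lambda(0)=\ell^{2},\qquad\alpha\dot\lambda=-\frac{\ell^{2}m(\lambda)}{128},\qquad\frac1{m(\lambda)}:=\frac1{1+\lambda^{2}}+\frac1{\ell^{2}},
\]
until the time $\tau$ at which $\lambda=0$. This time is finite, and
\[
\log\frac{\alpha(\tau)}{\alpha(0)}=18\cdot128\int_{0}^{\ell^{2}}\frac{\dd\lambda}{m(\lambda)}\leq18\cdot128\Bigl(\frac\pi2+1\Bigr).
\]
This gives the bound at time $\tau$. Since $H\leq s^{2}e^{s}$ and $s\leq\ell^{2}/2$, we have $k\leq2s^{2}$ initially, which gives the other bound.

Inequality \eqref{eq:barrier} is equivalent to
\begin{equation}\label{eq:k}
\frac{\ell^{2}m\beta H}{128}<18\ell^{2}k+p^{2}(kk_{ss}-k_{s}^{2})+k(k-k_{s}).
\end{equation}
We use $H''=H+2$, $(H')^{2}=H^{2}+4H$, $H'\leq H+2$, and $H'/H=\coth(s/2)\leq1+2/s$. Since $\beta\leq1$, they give
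\begin{align*}
kk_{ss}-k_{s}^{2}&=-2s^{2}+\beta(s^{2}H''+2H-4sH')-2\beta^{2}H\geq\tfrac12\beta Hs^{2}-16k,\\
k(k-k_{s})&\geq k(s^{2}-2s-2)\geq\tfrac12\beta Hs^{2}-4k.
\end{align*}
Either $p^{2}\geq\ell^{2}/2$ or $s\geq\ell^{2}/4$, so $s^{2}(1+p^{2})\geq\ell^{2}\min\{s,\ell\}^{2}/16$. The right-hand side of \eqref{eq:k} is therefore at least
\[
\ell^{2}\Bigl(s^{2}+\beta H+\frac{\beta H}{32}\min\{s,\ell\}^{2}\Bigr).
\]
If $s\geq\lambda/2$, then \eqref{eq:k} follows from $m\leq1+\min\{\lambda,\ell\}^{2}$. If $s<\lambda/2$, it follows from $m\beta H\leq(1+\lambda^{2})e^{-\lambda/2}s^{2}\leq4s^{2}$.
\end{proof}

Call a pair $(\ell,A)$ \emph{good} if some attainable state satisfies $u''<A(s_{\ell}^{-2}+\ell^{-2})$ on $(-\ell,\ell)$.

\begin{lemma}[One step]\label{lem:step}
There are absolute constants $\ell_{0}$ and $\bar C$ such that, if $\ell_{0}\leq\ell\leq R-1$ and $(\ell,A)$ is good, then $(\ell',\bar CA/\ell^{2})$ is good, where $\ell':=\ell-(1+\log\ell)/\ell$.
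\end{lemma}

\begin{proof}
Here $C$ denotes absolute constants, $\ell$ is large, and $c:=(\log\ell)/\ell$.

\emph{Removing the constant term.}
For $0\leq t\leq2A/\ell^{2}$, put $\bar w:=A\ell^{-2}-t/2+(A+6\ell^{2}t)s^{-2}$. This is a barrier, because
\[
(\log\bar w)_{pp}\leq\frac{\bar w_{pp}}{\bar w}\leq s^{2}(s^{-2})_{pp}=\frac{2s+6p^{2}}{s^{2}}\leq\frac{6\ell^{2}}{s^{2}}.
\]
By Lemma \ref{lem:barrier} and Proposition \ref{prop:merge}, some attainable state has second derivative less than $14A/s^{2}$.

\emph{Translating.}
Starting from this state, Lemmas \ref{lem:explicit} and \ref{lem:barrier} give flows with $(u_{\tau}^{z})''(p)<w_{*}(p-cz)$. Here $w_{*}:=14C_{0}A/H(s)$ on $(-\ell,\ell)$, and $w_{*}:=\infty$ elsewhere. The function $w_{*}$ is even and convex, since $1/H(s)=\sum_{j\geq1}je^{-js}$. Let $w_{N}:=\mathfrak m(w_{*},N)$, which is smooth and increases to $w_{*}$ as $N\to\infty$. Define $\bar u$ and $g$, up to affine functions, by
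\[
\bar u''\pm g''=w_{N}(p\mp c)+\omega_{0}.
\]
As $N\to\infty$, the function $\bar u''+zg''-\omega_{0}$ increases to a limit which, by convexity, is at least $w_{*}(p-cz)$. The function $(u_{\tau}^{z})''-\omega_{0}$ is continuous on $K_{1}\times[-1,1]$ and is strictly smaller than this limit. By compactness, $u_{\tau}^{z}\prec\bar u+zg$ for all $|z|\leq1$ and some $N$.

\emph{Merging.}
Let $|p|\leq\ell'$, and put $r:=\ell'-|p|$. Then $s_{\ell}(|p|+c)\geq(1+\ell r)/2$ and $s_{\ell}(|p|-c)=s_{\ell}(|p|+c)+2c|p|$. Also $1/H(s)\leq Ce^{-s}$ for $s\geq1/2$, and $s_{\ell'}(p)\leq\ell r$. Hence
\begin{equation}\label{eq:walls}
w_{*}(|p|+c)\leq CAe^{-\ell r/2},\qquad w_{*}(|p|-c)\leq CAe^{-2c\ell'}e^{-\ell r/4}\leq\frac{CA}{\ell^{2}s_{\ell'}^{2}}.
\end{equation}
Normalise $g(0)=0$ and $g'(0)=\kappa$. Integrating the first bound, we get
\[
|g'-\kappa|\leq CA\ell^{-1}e^{-\ell r/2},\qquad|g-\kappa p|\leq C'A\ell^{-2},
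\]
with $C'$ absolute. Choose $\kappa:=4C'A\ell^{-3}$. Choose $h$ as in Proposition \ref{prop:merge}, with $h'=1$ on $[\kappa\ell/4,\infty)$ and $h''\leq C/(\kappa\ell)$.

If $\ell/2\leq\pm p\leq\ell'$, then $\pm g\geq\kappa\ell/4$, so $(\bar u+h(g))''=w_{N}(|p|-c)$, and the second bound in \eqref{eq:walls} applies. If $|p|\leq\ell/2$, then $r\geq\ell/3$ and $|g'|\leq2\kappa$, so
\[
(\bar u+h(g))''=\bar u''+h'(g)g''+h''(g)(g')^{2}\leq CAe^{-\ell^{2}/6}+\frac{C\kappa}\ell\leq\frac{CA}{\ell^{4}}.
\]
In both cases, $(\bar u+h(g))''\leq CA\ell^{-2}(s_{\ell'}^{-2}+(\ell')^{-2})$. Proposition \ref{prop:merge} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
In view of \eqref{eq:upper}, only the lower bound is needed. Fix $\eps\in(0,1)$. In Lemma \ref{lem:step}, we have $\ell^{2}-(\ell')^{2}\leq2\log\ell+2$. So there is $\ell_{\eps}\geq\max\{\ell_{0},3\}$, independent of $R$, such that
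\[
\bar C/\ell^{2}\leq\exp\bigl(-(1-\eps)(\ell^{2}-(\ell')^{2})\bigr)\qquad(\ell\geq\ell_{\eps}).
\]
The state $\psi_{R}$ is stationary, and $\psi_{R}''\leq2$ for $|p|\leq R-1$. Hence $(R-1,2R^{2})$ is good. Apply Lemma \ref{lem:step} until $\ell$ first drops below $\ell_{\eps}$. This takes finitely many steps, and the final $\ell$ is at least $2$. We obtain an attainable state with
\[
u''(0)\leq2R^{2}\exp\bigl(-(1-\eps)((R-1)^{2}-\ell_{\eps}^{2})\bigr).
\]
Given a large $r$, take $R:=(\sqrt r-1)/2$. Proposition \ref{prop:real} gives an example of diameter at most $\sqrt r$, so $\mathcal C_{d}(r)\geq1/(\sqrt r\,u''(0))$. Therefore $\liminf r^{-1}\log\mathcal C_{d}(r)\geq(1-\eps)/4$. Let $\eps\downarrow0$.
\end{proof}

\section{Optimality and open questions}\label{sec:open}

\begin{remark}[Cubes]\label{rem:cube}
Let $\mu=\gamma_{d}$, let $\nu$ be uniform on $K=[0,1]^{k}\times\{0\}$, and let $E=\R^{k}\times\{0\}$. Then $\D^{2}\Phi(0)|_{E}=\Id/\sqrt{2\pi}$, $\bar w_{K}(E)=\bar w_{K}(\R^{d})=k/\sqrt{2\pi}$, and $\diam(K)=\sqrt k$. So, for every $k$, the constant $32$ in \eqref{eq:sub} cannot be replaced by a number below $1$. The same example shows that the bounds of Corollary \ref{cor:eig} have the optimal order, with $k=d$ for the Laplacian.
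\end{remark}

\begin{question}
What is the value of $\Cf$? Is $C_{*}^{G}=1/\sqrt{2\pi}$? What is the exponential rate of $\mathcal C_{2}(r)$?
\end{question}

Our construction does not address the last two questions. It uses the freedom to choose a non-Gaussian source, and it needs two transverse variables.

\begin{thebibliography}{99}
\bibitem{Bid} A. Bidoia, \emph{Global estimates on the Brenier map}, arXiv:2605.23731 (2026).
\bibitem{Caf} L. A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. \textbf{214} (2000), 547--563.
\bibitem{DPS} G. De Philippis and Y. Shenfeld, \emph{Optimal transport maps, majorization, and log-subharmonic measures}, Ann. H. Lebesgue \textbf{8} (2025), 925--963.
\bibitem{Fat} H. O. Fattorini, \emph{Some remarks on complete controllability}, SIAM J. Control \textbf{4} (1966), 686--694.
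\bibitem{GS} N. Gozlan and M. Sylvestre, \emph{Global regularity estimates for optimal transport via entropic regularisation}, arXiv:2501.11382 (2025).
\bibitem{Gui} V. Guillemin, \emph{Kaehler structures on toric varieties}, J. Differential Geom. \textbf{40} (1994), 285--309.
\bibitem{Gut} C. E. Guti\'errez, \emph{The Monge--Amp\`ere equation}, Birkh\"auser, 2001.
\bibitem{G} M. Gw\'o\'zd\'z, \emph{Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets}, arXiv:2608.15906 (2026).
\bibitem{G2} M. Gw\'o\'zd\'z, \emph{Caffarelli estimates under Lipschitz perturbations}, arXiv:2609.04052 (2026).
\bibitem{Ilm} T. Ilmanen, \emph{Elliptic regularization and partial regularity for motion by mean curvature}, Mem. Amer. Math. Soc. \textbf{108} (1994), no. 520.
\bibitem{KMc} S. Karlin and J. McGregor, \emph{Coincidence probabilities}, Pacific J. Math. \textbf{9} (1959), 1141--1164.
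\bibitem{Kit} J. Kitagawa, \emph{A parabolic flow toward solutions of the optimal transportation problem on domains with boundary}, J. Reine Angew. Math. \textbf{672} (2012), 127--160.
\bibitem{KK} B. Klartag and A. V. Kolesnikov, \emph{Eigenvalue distribution of optimal transportation}, Anal. PDE \textbf{8} (2015), 33--55.
\bibitem{Kol} A. V. Kolesnikov, \emph{Mass transportation and contractions}, arXiv:1103.1479 (2011).
\bibitem{Kor} N. J. Korevaar, \emph{Convex solutions to nonlinear elliptic and parabolic boundary value problems}, Indiana Univ. Math. J. \textbf{32} (1983), 603--614.
\bibitem{MS} D. Mikulincer and Y. Shenfeld, \emph{On the Lipschitz properties of transportation along heat flows}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2327, Springer, 2023, 269--290.
\bibitem{Ros} P. Rosenau, \emph{Fast and superfast diffusion processes}, Phys. Rev. Lett. \textbf{74} (1995), 1056--1059.
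\end{thebibliography}

\end{document}
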